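\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dtm}{\Delta t_{\mathrm{max}}}

\title{A Short Proof of the Error Representation for Symplectic Euler
Approximation of Smooth Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a posteriori error representation of Karlsson,
Larsson, Sandberg, Szepessy, and Tempone for the Symplectic Euler
approximation of a value function. The Hamiltonian is assumed to have bounded
first and second derivatives. The value function is assumed to have bounded
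second derivatives, either everywhere or near an optimal path to which the
discrete paths converge. We show that the remainder in the representation is
exactly minus the time integral of a Taylor remainder of the Hamiltonian. The
underlying discrete minimum principle is proved by one variation of the
control, without dynamic programming or semiconcavity. The original theorem
also assumes bounded third derivatives of the value function and first-order
convergence of the discrete dual. The first of these assumptions is not
needed, and the second follows from the remaining ones.
\end{abstract}

\section{Introduction}

This note gives a short proof of the error representation of Karlsson,
Larsson, Sandberg, Szepessy, and Tempone \cite[Theorem~2.4]{KLSST}. For optimal
control problems with a sufficiently smooth Hamiltonian and value function,
their result splits the time discretization error in the optimal value into a
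computable sum and a remainder of second order. It is the basis of the
adaptive time stepping in \cite{KLSST} and, more recently, in \cite{Ksous}.

Given a flux $f$, a running cost $h$, a terminal cost $g$, and a control set
$\mathcal B$, consider the value function
\[
  u(x,t):=\inf\Bigl\{\int_t^T h(X(s),\alpha(s))\ud s+g(X(T))\Bigr\},
\]
where the infimum runs over $\alpha:[t,T]\to\mathcal B$ and
$X:[t,T]\to\R^d$ with $X'=f(X,\alpha)$ and $X(t)=x$. We wish to compute
$u(x_0,0)$. In terms of the Hamiltonian
\[
  H(x,\lambda):=\min_{\alpha\in\mathcal B}
  \bigl\{\lambda\cdot f(x,\alpha)+h(x,\alpha)\bigr\},
\]
the Hamilton--Jacobi--Bellman equation reads
\begin{equation}\label{eq:HJ}
  u_t+H(x,u_x)=0,\qquad u(\cdot,T)=g.
\end{equation}
Its characteristics solve $X'=H_\lambda(X,\lambda)$ and
$-\lambda'=H_x(X,\lambda)$. On a mesh $0=t_0<\dots<t_N=T$, with steps
$\Delta t_n:=t_{n+1}-t_n$ and $\dtm:=\max_n\Delta t_n$, the Symplectic Euler
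scheme for this system is
\begin{equation}\label{eq:scheme}
\begin{aligned}
  X_{n+1}&=X_n+\Delta t_nH_\lambda(X_n,\lambda_{n+1}), & X_0&=x_0,\\
  \lambda_n&=\lambda_{n+1}+\Delta t_nH_x(X_n,\lambda_{n+1}),
  \qquad & \lambda_N&=g_x(X_N).
\end{aligned}
\end{equation}
First-order convergence of the associated approximate value function was
studied by Sandberg and Szepessy \cite{SS} and by Sandberg \cite{Sandberg}. The
proof of the sharper representation in \cite{KLSST} has two parts, and we
shorten both.

The first part is a discrete minimum principle, which says that minimizers of
a discretized control problem solve \eqref{eq:scheme}. The appendix of
\cite{KLSST} reproduces Sandberg's eight-step proof, which propagates
semiconcavity and supergradients of the discrete value function backwards in
time. A five-step version, under stronger hypotheses on $H$ and $g$, is
\cite[Theorem~2.5]{Sandberg}. We instead write the discrete cost as a
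stationary action plus nonnegative gaps, and observe that the last nonzero gap
could be reduced. No regularity of the discrete value function is involved.
This is a needle variation in the classical style; see Rozonoer
\cite{Rozonoer} for increment formulas, and Halkin \cite{Halkin} for the role
of convexity in discrete time. Our variation combines two moves that both
occur in Sandberg's proof: convex interpolation of a control, and the feedback
$H_\lambda(\cdot,\lambda_{n+1})$.

The second part is the expansion of the error. Like \cite{Sandberg,KLSST}, we
begin by differentiating $u$ along the interpolated discrete path. In
\cite{KLSST} the resulting integrals are approximated by the trapezoidal rule,
which uses third derivatives of $u$. The gradient $u_x$ is then exchanged for
the discrete dual at both ends of each step, and the density so obtained is
expanded once more to reach its final form. We replace these three stages by
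one identity: the integrand is a Taylor remainder of $H$ with one linear term
missing, and that term integrates exactly to the error density.

Section~\ref{sec:error} contains the statements and the proof of the
representation. It also shows that the convergence of the discrete dual, a
hypothesis in \cite{KLSST}, follows from the other hypotheses.
Section~\ref{sec:example} shows that the order of the remainder is sharp. The
minimum principle is proved in the appendix. No result of
\cite{KLSST,Sandberg,SS} is used in the proofs.

\begin{rem}[Setting]
As in \cite{KLSST}, it is part of the setting that the value function solves
\eqref{eq:HJ}; see \cite{CS} for conditions on the data that ensure this.
Precisely, $u$ is continuous on $\R^d\times[0,T]$, equals $g$ at $t=T$, and
satisfies the differential equation at the interior points where it is
differentiable. The functions $f$ and $h$ play no further role. We write
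$|\cdot|$ for the Euclidean norm and for the induced matrix norm.
\end{rem}

\section{Error estimation}\label{sec:error}

We first recall the discrete control problem. Let $H$ be differentiable, and
concave in $\lambda$, and set
\begin{equation}\label{eq:L}
  L(x,\beta):=\sup_{\lambda\in\R^d}\bigl(H(x,\lambda)-\beta\cdot\lambda\bigr)
  \in\R\cup\{+\infty\}.
\end{equation}
As a supremum of continuous functions that are affine in $\beta$, the function
$L$ is lower semicontinuous, and convex in $\beta$. A differentiable concave
function is maximal exactly where its gradient vanishes, so
\begin{equation}\label{eq:Fenchel}
  L(x,\beta)+\lambda\cdot\beta-H(x,\lambda)\ge0,
  \quad\text{with equality if and only if }\beta=H_\lambda(x,\lambda).
\end{equation}
To controls $\beta=(\beta_m,\dots,\beta_{N-1})$ in $\R^d$ we associate the
path $X_m=y$, $X_{n+1}=X_n+\Delta t_n\beta_n$. The discrete cost and the
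discrete value function are
\[
  J_{(y,t_m)}(\beta):=\sum_{n=m}^{N-1}\Delta t_nL(X_n,\beta_n)+g(X_N),
  \qquad
  \bar u(y,t_m):=\inf_\beta J_{(y,t_m)}(\beta).
\]

\begin{defn}
The superdifferential $D^+g(x)$ is the set of $q\in\R^d$ such that
$g(x+\delta)\le g(x)+q\cdot\delta+o(|\delta|)$ as $\delta\to0$. If $g$ is
differentiable at $x$, then $D^+g(x)=\{g_x(x)\}$.
\end{defn}

\begin{thm}[Discrete minimum principle]\label{thm:principle}
Let $g$ be continuous. Let $H$ be differentiable, and concave in $\lambda$,
with $H_\lambda(\cdot,\lambda)$ locally Lipschitz for each $\lambda$. Suppose
that, for some constants $k,A,B\ge0$ and some function $\mu:[0,\infty)\to\R$,
\begin{equation}\label{eq:growth}
  g(x)\ge-k(1+|x|),\qquad
  -H(x,\lambda)\le\mu(|\lambda|)+|x|(A+B|\lambda|)
\end{equation}
for all $x$ and $\lambda$. Then $J_{(y,t_m)}$ attains a finite minimum. If
$\beta$ is any minimizer, $\{X_n\}$ is its path, $\lambda_N\in D^+g(X_N)$, and
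\begin{equation}\label{eq:adjoint}
  \lambda_n:=\lambda_{n+1}+\Delta t_nH_x(X_n,\lambda_{n+1}),
  \qquad n=N-1,\dots,m,
\end{equation}
then $\beta_n=H_\lambda(X_n,\lambda_{n+1})$ for $m\le n\le N-1$.
\end{thm}

The proof is in the appendix. The theorem contains
\cite[Theorem~2.3]{KLSST}, where $g$ is locally semiconcave and therefore
continuous \cite[Theorem~2.1.7]{CS}.

In what follows, $\Omega$ is either $\R^d\times[0,T]$ or a tube around a
continuous path. We call $u$ \emph{regular on $\Omega$} if, on the part of
$\Omega$ where $0<t<T$, it is of class $C^2$ and its Hessian in $(x,t)$ is
bounded by a constant $U$. In that case $u_x(\cdot,t)$ converges locally
uniformly as $t\to0$ and as $t\to T$. Hence $u_x$ extends continuously to
$\Omega$, and $g$ is differentiable with $g_x(x)=u_x(x,T)$ whenever
$(x,T)\in\Omega$.

\begin{thm}[Error representation]\label{thm:main}
Let the hypotheses of Theorem~\ref{thm:principle} hold, and let $H\in C^2$
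with $|\nabla H|\le M$ and $|\nabla^2H|\le M$. For each mesh, let $\{X_n\}$ be
the path of a minimizer of $J_{(x_0,0)}$. Assume one of the following.
\begin{enumerate}
\item The value function is regular on $\Omega=\R^d\times[0,T]$.
\item For an optimal path $X$ for $u(x_0,0)$ and some $r>0$, the value
  function is regular on
  $\Omega=\{(x,t):0\le t\le T,\ |x-X(t)|<r\}$, and
  $\max_n|X_n-X(t_n)|\to0$ as $\dtm\to0$.
\end{enumerate}
Then the following holds for every mesh under Condition~1, and for every mesh
with $\dtm$ below a positive threshold under Condition~2. The path $\{X_n\}$
and its dual $\{\lambda_n\}$ from Theorem~\ref{thm:principle} solve
\eqref{eq:scheme}, and if
\begin{equation}\label{eq:dual}
  |\lambda_n-u_x(X_n,t_n)|\le C\dtm\quad\text{for all }n,
\end{equation}
then
\begin{equation}\label{eq:rep}
  \bar u(x_0,0)-u(x_0,0)=\sum_{n=0}^{N-1}\Delta t_n^2\rho_n+R,
  \qquad
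  \rho_n:=-\frac{H_\lambda(X_n,\lambda_{n+1})\cdot H_x(X_n,\lambda_{n+1})}{2},
\end{equation}
where $|R|\le\frac12MT(V+C)^2\dtm^2$ and $V:=M+U(1+M)$.
\end{thm}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Theorem~2.4]{KLSST}, with the same
density and the same order of the remainder. There, too, the discrete solution
is the one attached to a minimizer. The function $u$ is required there to be
bounded in $C^3$, either globally or in a neighborhood of $X$ in
$C([0,T],\R^d)$, and the graphs of the paths in such a neighborhood cover a
tube as in Condition~2. We use no bound on $H$ itself.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar X$ be the piecewise linear interpolant of $\{X_n\}$. Under
Condition~2, $\bar X\to X$ uniformly as $\dtm\to0$, because $X$ is uniformly
continuous. We choose the threshold so that $\max_t|\bar X(t)-X(t)|<r$. Under
either condition the graph of $\bar X$ then lies in $\Omega$. In particular
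$g$ is differentiable at $X_N$, and Theorem~\ref{thm:principle} gives
\eqref{eq:scheme}. Put
\[
  p(t):=u_x(\bar X(t),t),\qquad z(t):=(\bar X(t),p(t)),\qquad
  z_n:=(X_n,\lambda_{n+1}).
\]
On $(t_n,t_{n+1})$ we have $\bar X'=\beta_n=H_\lambda(z_n)$. We denote by
\[
  Q(t):=H(z(t))-H(z_n)-\nabla H(z_n)\cdot(z(t)-z_n)
\]
the Taylor remainder of $H$ at $z_n$. By \eqref{eq:Fenchel} and \eqref{eq:HJ},
\begin{align*}
  L(X_n,\beta_n)+\frac{\mathrm d}{\mathrm dt}u(\bar X(t),t)
  &=H(z_n)+H_\lambda(z_n)\cdot(p(t)-\lambda_{n+1})-H(z(t))\\
  &=-H_x(z_n)\cdot(\bar X(t)-X_n)-Q(t)\\
  &=2(t-t_n)\rho_n-Q(t).
\end{align*}
Integrate over $(t_n,t_{n+1})$ and sum over $n$. Since $u(X_N,T)=g(X_N)$, the
left side gives $J_{(x_0,0)}(\beta)-u(x_0,0)=\bar u(x_0,0)-u(x_0,0)$. This is
\eqref{eq:rep}, with
\begin{equation}\label{eq:R}
  R=-\int_0^TQ(t)\ud t.
\end{equation}
Finally, $|\bar X'|\le M$ and $|p'|=|u_{xt}+u_{xx}\bar X'|\le U(1+M)$.
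Comparing $\bar X(t)$ with $X_n$, and $p(t)$ with $p(t_{n+1})$, we get
\begin{equation}\label{eq:z}
  |z(t)-z_n|\le V\dtm+|\lambda_{n+1}-p(t_{n+1})|,\qquad t_n<t<t_{n+1}.
\end{equation}
By \eqref{eq:dual}, therefore,
$|Q(t)|\le\frac12M|z(t)-z_n|^2\le\frac12M(V+C)^2\dtm^2$.
\end{proof}

The density agrees with the first correction term in the modified Hamiltonian
of the Symplectic Euler method, known from backward error analysis
\cite[Chapter~IX]{HLW}.

Together with the appendix, the above is the whole proof of the theorem of
\cite{KLSST}. The next two results are additions to it. The first removes the
hypothesis \eqref{eq:dual}.

\begin{thm}[Convergence of the dual]\label{thm:dual}
Let $H\in C^2$ with $|\nabla H|\le M$ and $|\nabla^2H|\le M$, and let $u$ be
regular on $\Omega$. Every solution of \eqref{eq:scheme} whose interpolant
$\bar X$ has its graph in $\Omega$ satisfies \eqref{eq:dual} with
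$C=V(e^{VT}-1)$. Consequently, Theorem~\ref{thm:main} holds without the
hypothesis \eqref{eq:dual}, and with $|R|\le\frac12MTV^2e^{2VT}\dtm^2$.
\end{thm}

\begin{proof}
We keep the notation above and note that \eqref{eq:z} used neither minimality
nor \eqref{eq:dual}. Let $\xi_n:=\lambda_n-p(t_n)$, so that $\xi_N=0$.
Differentiation of \eqref{eq:HJ} in $x$ gives $u_{xt}=-H_x-u_{xx}H_\lambda$.
Hence, on $(t_n,t_{n+1})$,
\[
  H_x(z_n)+p'(t)=H_x(z_n)-H_x(z(t))
  +u_{xx}(\bar X(t),t)\bigl(H_\lambda(z_n)-H_\lambda(z(t))\bigr).
\]
By \eqref{eq:scheme}, the left side integrates to $\xi_n-\xi_{n+1}$. The right
side has norm at most $M(1+U)|z(t)-z_n|\le V|z(t)-z_n|$. With \eqref{eq:z} we
obtain
\[
  |\xi_n|+V\dtm\le(1+V\Delta t_n)\bigl(|\xi_{n+1}|+V\dtm\bigr),
\]
and iteration gives $|\xi_n|+V\dtm\le e^{VT}V\dtm$.
\end{proof}

A nonlinear solver applied to \eqref{eq:scheme} need not return the minimizer.
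This does not affect the representation, as long as the computed path stays in
$\Omega$.

\begin{cor}
In Theorem~\ref{thm:main}, the densities $\rho_n$ may be evaluated on any
solution of \eqref{eq:scheme} whose interpolant has its graph in $\Omega$.
Then still $R=\mathcal O(\dtm^2)$, with a constant depending only on $M$, $U$,
and $T$.
\end{cor}

\begin{proof}
Mark the other solution with a hat, and let $e_n:=|X_n-\hat X_n|$. Both
solutions satisfy \eqref{eq:dual} by Theorem~\ref{thm:dual}, and both duals
change by at most $M\dtm$ in one step. Since the time sections of $\Omega$ are
convex,
\[
  |z_n-\hat z_n|\le(1+U)e_n+2(C+M)\dtm,\qquad
  e_{n+1}\le e_n+M\Delta t_n|z_n-\hat z_n|.
\]
As $e_0=0$, the discrete Gr\"onwall inequality gives
$|z_n-\hat z_n|=\mathcal O(\dtm)$. It remains to use
$|\rho_n-\hat\rho_n|\le M^2|z_n-\hat z_n|$ and $\sum_n\Delta t_n^2\le T\dtm$.
\end{proof}

\section{An example}\label{sec:example}

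Formula \eqref{eq:R} makes it easy to see that the exponent $2$ in the bound
for $R$ cannot be increased.

\begin{ex}
Minimize $\int_0^T\bigl(X-\sqrt{1-\alpha^2}\bigr)\ud t$ subject to
$X'=\alpha\in[-1,1]$ and $X(0)=x_0$. Here $g=0$ and
\[
  H(x,\lambda)=x+\varphi(\lambda),\qquad\varphi(\lambda):=-\sqrt{1+\lambda^2}.
\]
\end{ex}

Since $\int_t^TX\ud s=(T-t)X(t)+\int_t^T(T-s)\alpha(s)\ud s$, pointwise
minimization in $\alpha$ gives $u(x,t)=(T-t)x+\int_0^{T-t}\varphi(s)\ud s$.
Thus Theorem~\ref{thm:main} applies under Condition~1, with $\lambda_n=T-t_n$
and $p(t)=T-t$. On $[0,T]$ we have $\varphi''\le-c$, where
$c:=(1+T^2)^{-3/2}$. Hence $-Q(t)\ge\frac c2(t_{n+1}-t)^2$ on $(t_n,t_{n+1})$,
and on a uniform mesh \eqref{eq:R} gives
\[
  R\ge\frac c6\sum_{n=0}^{N-1}\Delta t_n^3=\frac{cT}{6}\dtm^2.
\]

\section{Conclusions}

The error representation of \cite{KLSST} follows from one variation of the
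discrete control and one Taylor expansion of the Hamiltonian. For a
Hamiltonian with bounded first and second derivatives, bounded second
derivatives of the value function suffice, and convergence of the dual need
not be assumed. When the value function is regular only near an optimal path,
we still assume, as \cite{KLSST} does, that the discrete paths converge to it.
Our constants depend on the second derivatives of $H$, so the problem of
non-differentiable Hamiltonians raised in \cite{KLSST} is not addressed here.

\appendix
\section{Proof of Theorem~\ref{thm:principle}}

The mesh is fixed throughout, and we write $J$ for $J_{(y,t_m)}$.

\medskip\noindent\emph{Step 1. A minimizer exists.}
The function $J$ is lower semicontinuous with values in $\R\cup\{+\infty\}$.
By \eqref{eq:Fenchel}, it is finite for the controls
$\beta_n=H_\lambda(X_n,0)$, chosen successively. It therefore suffices to show
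that its sublevel sets are bounded. If $|H_\lambda|\le M$, as in
Theorem~\ref{thm:main}, this is immediate, because then $L(x,\beta)=+\infty$
for $|\beta|>M$.

In the general case, take $\lambda$ of length $\ell$ and opposite to $\beta$
in \eqref{eq:L}. By \eqref{eq:growth},
\[
  L(x,\beta)\ge\ell|\beta|-\mu(\ell)-|x|(A+B\ell)
  \quad\text{for every }\ell\ge0.
\]
We claim that there are constants $K_m\ge0$, independent of $y$ and $\beta$,
such that
\[
  J_{(y,t_m)}(\beta)\ge\sum_{n=m}^{N-1}\Delta t_n|\beta_n|-K_m(1+|y|).
\]
For $m=N$ take $K_N=k$. To pass from $m+1$ to $m$, write
$J_{(y,t_m)}=\Delta t_mL(y,\beta_m)+J_{(y+\Delta t_m\beta_m,t_{m+1})}$ and use
the bound for $L$ with $\ell=K_{m+1}+1$. This gives the claim with
$K_m=K_{m+1}+\Delta t_m(|\mu(\ell)|+A+B\ell)$.

\medskip\noindent\emph{Step 2. The cost is a stationary action plus gaps.}
Fix a minimizer $\beta$, its path $\{X_n\}$, and the dual \eqref{eq:adjoint}.
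Define the gaps
\[
  G_n(x,b):=L(x,b)+\lambda_{n+1}\cdot b-H(x,\lambda_{n+1}).
\]
They are convex in $b$. By \eqref{eq:Fenchel}, they are nonnegative and vanish
exactly when $b=H_\lambda(x,\lambda_{n+1})$. For any controls $\gamma$, with
path $\{Y_n\}$ starting at $Y_m=y$, we have
\begin{gather*}
  J(\gamma)=S(Y)+\sum_{n=m}^{N-1}\Delta t_nG_n(Y_n,\gamma_n),\\
  S(Y):=\sum_{n=m}^{N-1}\Bigl(\Delta t_nH(Y_n,\lambda_{n+1})
  -\lambda_{n+1}\cdot(Y_{n+1}-Y_n)\Bigr)+g(Y_N).
\end{gather*}
Let $\delta_n:=Y_n-X_n$ and $|\delta|:=\max_n|\delta_n|$. Expand $H$ to first
order, and use \eqref{eq:adjoint} and $\lambda_N\in D^+g(X_N)$. Since
$\delta_m=0$, the linear terms cancel:
\begin{equation}\label{eq:stationary}
  S(Y)-S(X)\le\sum_{n=m}^{N-1}
  \bigl(\lambda_n\cdot\delta_n-\lambda_{n+1}\cdot\delta_{n+1}\bigr)
  +\lambda_N\cdot\delta_N+o(|\delta|)=o(|\delta|).
\end{equation}

\medskip\noindent\emph{Step 3. The gaps of the minimizer vanish.}
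They are finite, since $J(\beta)$ is. Suppose that one of them is positive,
and let $j$ be the last index with $G_j(X_j,\beta_j)>0$. For $0<s<1$, define
$\gamma$ and $Y$ successively by
\[
  \gamma_n:=\begin{cases}
    \beta_n, & n<j,\\
    (1-s)\beta_j+sH_\lambda(X_j,\lambda_{j+1}), & n=j,\\
    H_\lambda(Y_n,\lambda_{n+1}), & n>j.
  \end{cases}
\]
Then $\delta_n=0$ for $n\le j$, and $\delta_{j+1}=\mathcal O(s)$. For $n>j$ we
have $\beta_n=H_\lambda(X_n,\lambda_{n+1})$ by the choice of $j$, so the local
Lipschitz continuity of $H_\lambda(\cdot,\lambda_{n+1})$ gives
$|\delta|=\mathcal O(s)$. The gaps before $j$ are unchanged, those after $j$
remain zero, and by convexity
$G_j(X_j,\gamma_j)\le(1-s)G_j(X_j,\beta_j)$. With \eqref{eq:stationary} we
obtain
\[
  J(\gamma)-J(\beta)\le-s\,\Delta t_jG_j(X_j,\beta_j)+o(s)<0
\]
for small $s$, contradicting the minimality of $\beta$. Hence every gap
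vanishes, that is, $\beta_n=H_\lambda(X_n,\lambda_{n+1})$ for all $n$. \qed

\end{document}
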